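\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\lipf}{\mathtt{L}_0}
\newcommand{\lipg}{\mathtt{L}_1}
\newcommand{\liph}{\mathtt{L}_2}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\solver}{\mathsf{DPSolver}}

\title{A Simpler Analysis of Differentially Private Cubic Newton\\ via One Gaussian Integral}
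\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order information can greatly reduce the number of queries needed to minimize a convex loss privately. For strongly convex losses, Ganesh, Haghifam, Steinke, and Thakurta showed that a private cubic Newton method reaches excess loss $\tilde O(d/(\rho n^2))$ under $\rho$-zCDP, with a number of iterations that grows like $\log\log n$. Their proof imports a tail bound for stochastic gradient descent, which in turn rests on a generalized Freedman inequality. In this work, we give a two-page proof of their theorem, for the same algorithm. One Gaussian integral controls all of the noise, and two short inductions count the iterations. The only results we quote are the Gaussian mechanism and the composition rule for zCDP. The proof also gives explicit constants and an explicit sample size condition, and it makes the dependence on the dimension and on the confidence level additive.
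\end{abstract}

\section{Introduction}
\label{sec:intro}

Fitting a model to sensitive records often comes down to minimizing an average of convex functions. We are given records $S_n=(z_1,\dots,z_n)\in\Z^n$ and a closed convex set $\W\subseteq\R^d$, and we look for a point of $\W$ at which $\ell(w,S_n)\triangleq\frac1n\sum_{j=1}^n f(w,z_j)$ is small. In \emph{private convex optimization} the output must be differentially private (DP) \cite{DMNS06}. Its quality is measured by the \emph{excess loss}, the amount by which its loss exceeds the minimum over $\W$.

Ganesh, Haghifam, Steinke, and Thakurta \cite{GHST23} proposed a private version of the cubic Newton method of Nesterov and Polyak \cite{NP06}. An outer loop builds a cubic upper bound on the loss, and an inner solver minimizes that bound by noisy gradient descent. Their main theorem concerns strongly convex losses. It says that, for fixed regularity constants, $O(\log\log n)$ outer iterations give near-optimal excess loss with high probability.

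Much of the difficulty of that theorem lies in a citation. The guarantee for the solver is taken from \cite[Thm.~C.3]{HLR19}, the sub-Gaussian extension of a tail bound for stochastic gradient descent (SGD). The tail bound is proved by unrolling a distance recursion from \cite{RSS12}, bounding the variance of a martingale by a weighted sum of its own increments, and applying the generalized Freedman inequality of \cite{HLPR19}. \emph{Can the whole theorem be proved directly, with none of this machinery?} We show that it can. The proof has two parts.

\subsection{One Gaussian Integral for the Solver}
The noise $\xi\sim\Normal(0,I_d)$ enters a gradient step through a linear term and a quadratic term. Both are covered by
\begin{equation}
\label{eq:gauss}
\E\exp\big(a\norm{\xi}^2+\inner{b}{\xi}-\norm{b}^2\big)\le \exp(2ad)
\qquad (0\le a\le\tfrac14,\ b\in\R^d),
\end{equation}
which follows by completing the square (Lemma~\ref{lem:gauss}). In our application $b$ is a multiple of the displacement from the minimizer, so strong convexity supplies the term $-\norm{b}^2$ \emph{within the same step}. Hence we never need to estimate how far the iterates are from the minimizer. Multiplying \eqref{eq:gauss} over the steps and applying Markov's inequality once gives the guarantee for the solver.

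\subsection{Two Short Inductions for the Outer Loop}
As in \cite{NP06}, we compare the next iterate with the point a fraction $\alpha$ of the way to the optimum. We do not optimize over $\alpha$. In suitable units, if the excess loss is at most $s^4$ with $s\ge1$, then $\alpha=1/s$ lowers the bound to $(s-\frac18)^4$. Once the excess loss is at most $1$, the choice $\alpha=1$ raises it to the power $3/2$ until it meets the error of the solver.

\section{Related Work}
\label{sec:related}
For optimal rates in private empirical risk minimization see \cite{BST14}, and for a different private Newton method see \cite{ABL21}. Cubic Newton methods with inexact subproblem solutions are studied without privacy in \cite{SLJ19,DN20}. Our outer recursion and its two phases come from \cite{NP06}, as do those of \cite{GHST23}.

The telescoping sum for the solver is due to Lacoste-Julien, Schmidt, and Bach \cite{LSB12}. The idea of using strong convexity to pay for the variance of the noise goes back at least to Kakade and Tewari \cite{KT08}, and direct exponential moment arguments for SGD appear in \cite{LNNEN23,LZ24,DKNM26}. The closest argument to our solver analysis is in recent work of Lowy \cite{Low26} on user-level privacy. Remarks~\ref{rem:ghst} and~\ref{rem:lowy} compare our proof with \cite{GHST23} and \cite{Low26}.

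\section{Preliminaries}
\label{sec:setup}
Notation and the two privacy facts we need are collected in Appendix~\ref{appx:notation}. The set $\W$ is closed and convex with finite diameter $D$, and each $f(\cdot,z)$ is twice continuously differentiable. The hypotheses of \cite{GHST23} are that $f$ is \emph{$\lipf$-Lipschitz}, \emph{$\lipg$-smooth}, and \emph{$\mu$-strongly convex}, with an \emph{$\liph$-Lipschitz Hessian}. The constants are positive, and we use these hypotheses in the form
\[
\norm{\nabla f(w,z)}\le\lipf,\qquad
\mu I_d\preccurlyeq\nabla^2f(w,z)\preccurlyeq\lipg I_d,\qquad
\norm{\nabla^2f(w,z)-\nabla^2f(v,z)}\le\liph\norm{w-v}
\]
for all $v,w\in\W$ and $z\in\Z$. We write $\ell(w)$ for $\ell(w,S_n)$ and $w^\star$ for its minimizer over $\W$, and we set
\[
G\triangleq\lipf+\lipg D,\qquad K\triangleq G+\liph D^2 .
\]
As in \cite{GHST23}, datasets are neighbours if they differ by adding or removing one record, with the factor $1/n$ in $\ell$ held fixed.

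\begin{definition}[{\cite[Def.~1.1]{BS16}}]
An algorithm $\mathcal A$ is \emph{$\rho$-zCDP} if, for all neighbours $S,S'$ and all $p>1$, the R\'enyi divergence of order $p$ between $\mathcal A(S)$ and $\mathcal A(S')$ is at most $\rho p$.
\end{definition}

\section{Guarantee for the Class of Strongly Convex Functions}
\label{sec:main}
We first recall the method of \cite[\S4]{GHST23}. The cubic model of the loss around $w\in\W$ is
\begin{equation}
\label{eq:model}
\phi(v;w)\triangleq\ell(w)+\inner{\nabla\ell(w)}{v-w}+\frac12\inner{\nabla^2\ell(w)(v-w)}{v-w}+\frac{\liph}{6}\norm{v-w}^3 .
\end{equation}
Algorithm~\ref{alg:outer} minimizes $T$ such models in turn with Algorithm~\ref{alg:solver}, spending an equal share of the privacy budget on each. It queries the loss once per model, so its oracle complexity is $T$.

\begin{algorithm}[H]
\caption{Private cubic Newton \cite{GHST23}}\label{alg:outer}
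\begin{algorithmic}[1]
\State Input: dataset $S_n$, budget $\rho$, starting point $w_0\in\W$, iteration count $T$.
\For{$t=0,\dots,T-1$}
  \State Form $\phi(\cdot\,;w_t)$ from $\ell(w_t)$, $\nabla\ell(w_t)$, $\nabla^2\ell(w_t)$
  \State $w_{t+1}=\solver\big(\phi(\cdot\,;w_t),\rho/T,w_t\big)$
\EndFor
\State Return $w_T$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\solver$ \cite{GHST23}}\label{alg:solver}
\begin{algorithmic}[1]
\State Input: cubic model $\phi$, budget $\tilde\rho$, starting point $\theta_1\in\W$.
\State $N=\big\lceil 2\tilde\rho n^2K^2/(G^2d)\big\rceil$, \quad $\sigma^2=NG^2/(2\tilde\rho n^2)$
\For{$i=1,\dots,N$}
  \State Set $\eta_i=\frac{2}{\mu(i+1)}$ and draw a fresh $\xi_i\sim\Normal(0,I_d)$
  \State $\theta_{i+1}=\Pi_\W\big(\theta_i-\eta_i(\nabla\phi(\theta_i)+\sigma\xi_i)\big)$
\EndFor
\State Return $\bar\theta=\sum_{i=1}^N\frac{2i}{N(N+1)}\theta_i$.
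\end{algorithmic}
\end{algorithm}

\begin{remark}
Besides rounding $N$ up, we have corrected two misprints in the pseudocode of the arXiv version of \cite{GHST23}, so that it matches the algorithm analyzed there. The printed $\sigma^2$ omits the factor $n^{-2}$, which their proof includes. The printed weights sum to $(N-1)/(N+1)$ because the iterates are numbered from $0$. Numbering them from $1$ gives the average from \cite{HLR19} on which their proof relies.
\end{remark}

\begin{theorem}
\label{thm:main}
Let $f$ and $\W$ be as in Section~\ref{sec:setup}, and fix $\rho>0$, $w_0\in\W$, and an integer $T\ge1$. Then Algorithm~\ref{alg:outer} is $\rho$-zCDP. Given $\beta\in(0,1)$ and $S_n\in\Z^n$, define
\[
T_1=\Big\lceil\frac{16\sqrt{\liph}}{\mu^{3/4}}\big(\ell(w_0)-\ell(w^\star)\big)^{1/4}\Big\rceil,
\qquad
\Delta=\frac{16\,G^2\,T\,\big(d+\log(T/\beta)\big)}{\mu\rho n^2}.
\]
If $T\ge T_1$ and $\Delta\le\mu^3/(64\liph^2)$, then with probability at least $1-\beta$,
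\begin{equation}
\label{eq:explicit}
\ell(w_T)-\ell(w^\star)\le 2\max\Big\{\Delta,\ \lipf D\cdot2^{-(3/2)^{T-T_1}}\Big\}.
\end{equation}
In particular, the guarantee of \cite[\S4]{GHST23} holds: if $n$ is sufficiently large and
\[
T=\Theta\bigg(\frac{\sqrt{\liph}}{\mu^{3/4}}\big(\ell(w_0)-\ell(w^\star)\big)^{1/4}+\log\log\frac{n\sqrt\rho}{\sqrt{d\log(1/\beta)}}\bigg)
\]
with a large enough absolute constant, then with probability at least $1-\beta$,
\begin{equation}
\label{eq:asymptotic}
\ell(w_T)-\ell(w^\star)\le\tilde O\bigg(\frac{d(\lipf+\lipg D)^2\log(1/\beta)}{\mu\rho n^2}\cdot\kappa\bigg),
\qquad \kappa\triangleq\Big(\frac{\liph^2\lipf D}{\mu^3}\Big)^{1/4}.
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{appx:proof}.

\begin{remark}
\label{rem:conventions}
In \eqref{eq:asymptotic} we read $\kappa$ and $\log(1/\beta)$ as $1$ when they are smaller than $1$, as the proof in \cite{GHST23} implicitly does. This changes the bound by a factor independent of $n$, which $\tilde O$ absorbs for large $n$. The bound \eqref{eq:explicit} needs no convention. Also, privacy requires $T$ to be chosen without looking at the data. One can always replace $\ell(w_0)-\ell(w^\star)$ by its upper bound $\lipf D$ in the choice of $T$, and the proof of \eqref{eq:asymptotic} covers this choice.
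\end{remark}

\begin{remark}[Comparison with \cite{GHST23}]
\label{rem:ghst}
Inequality \eqref{eq:gauss} replaces the norm concentration lemma of \cite{JNGKJ19}, the SGD theorem of \cite{HLR19}, and the results of \cite{RSS12,HLPR19} behind that theorem. In the outer loop we keep the two phases, but we no longer need the exact minimization over $\alpha$, the auxiliary comparison sequence, or its stopping index. We also never compute the Hessian of the cubic term. The resulting bound is sharper: the factor $d\log(T/\beta)$ in their proof becomes $d+\log(T/\beta)$.
\end{remark}

\begin{remark}[Comparison with \cite{Low26}]
\label{rem:lowy}
In the analysis of a different private algorithm, Lowy uses the Gaussian moment generating function to absorb the linear noise term into half of the weighted sum of the optimality gaps. Lemma~\ref{lem:solver} uses the same absorption, and we do not claim that idea as new. Lowy bounds the squared noise norms on a separate event and states the resulting estimate at constant confidence. Here both terms sit in one exponent, so a single event gives the bound for every $\beta$.
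\end{remark}

\begin{remark}
One extra iteration removes the factor $T$, and with it $\kappa$, from the excess loss for large $n$. Apply \eqref{eq:asymptotic} with $\rho/2$ and $\beta/2$, and then take one more step with the remaining budget $\rho/2$. By Lemma~\ref{lem:solver}, with probability at least $1-\beta/2$ this step has solver error at most $\Delta'=32G^2(d+\log(2/\beta))/(\mu\rho n^2)$. Inequality \eqref{eq:step}, with $\alpha=1$ and $\Delta'$ in place of $\Delta$, bounds the final excess loss by $\Delta'+\tilde O(n^{-3})$ when the other parameters are fixed. For large $n$ this is at most $2\Delta'$.
\end{remark}

\section{Future Directions}
The guarantee for private cubic Newton follows from one Gaussian integral and one scalar recursion. The sample size enters the argument only through the condition $\Delta\le\mu^3/(64\liph^2)$, which keeps the solver error below the progress made in the first phase. We do not know whether \eqref{eq:explicit} holds, up to constants, without this condition. Our solver analysis ignores the curvature contributed by the cubic term, and using that curvature is a natural way to approach the question.

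\newpage
\appendix

\section{Notations}
\label{appx:notation}
We use $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. The Euclidean projection $\Pi_\W$ does not increase the distance to any point of $\W$. We may assume that $\W$ has nonempty interior. Otherwise we work in its affine hull: the projection discards all other directions, and \eqref{eq:gauss} remains true when $\xi$ has fewer than $d$ coordinates.

If a differentiable $\mu$-strongly convex function $h$ is minimized over $\W$ at $v^\star$, then $\inner{\nabla h(v^\star)}{v-v^\star}\ge0$ for $v\in\W$, and hence
\begin{equation}
\label{eq:growth}
h(v)-h(v^\star)\ge\frac\mu2\norm{v-v^\star}^2 .
\end{equation}

\subsection{Properties of zCDP and of Gaussian Noise}
The \emph{sensitivity} of an $\R^d$-valued statistic is the supremum of the distance between its values on neighbouring datasets.

\begin{lemma}[{\cite[Lems.~2.3 and~2.5]{BS16}}]
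\label{lem:zcdp}
Adding $\Normal(0,\sigma^2I_d)$ to a statistic of sensitivity at most $s$ is $s^2/(2\sigma^2)$-zCDP. An adaptive composition of algorithms with zCDP parameters $\rho_1,\dots,\rho_k$, followed by any post-processing, is $(\rho_1+\dots+\rho_k)$-zCDP.
\end{lemma}

\begin{lemma}
\label{lem:gauss}
Inequality \eqref{eq:gauss} holds for $\xi\sim\Normal(0,I_d)$, $0\le a\le\frac14$, and $b\in\R^d$.
\end{lemma}
\begin{proof}
Completing the square in the Gaussian density gives
\[
\E\exp\big(a\norm{\xi}^2+\inner{b}{\xi}\big)=(1-2a)^{-d/2}\exp\Big(\frac{\norm{b}^2}{2(1-2a)}\Big).
\]
For $0\le a\le\frac14$ we have $2(1-2a)\ge1$ and $(1-2a)^{-1}\le1+4a\le e^{4a}$.
\end{proof}

\section{Appendix of Section~\ref{sec:main}}
\label{appx:proof}
\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the properties of the cubic model.

\begin{lemma}
\label{lem:model}
For all $v,w\in\W$:
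\begin{enumerate}
\item $\phi(\cdot\,;w)$ is $\mu$-strongly convex.
\item $\nabla_v\phi(v;w)$ has norm at most $K$ and sensitivity at most $G/n$.
\item $\ell(v)\le\phi(v;w)\le\ell(v)+\frac{\liph}{3}\norm{v-w}^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
The model is a $\mu$-strongly convex quadratic plus a convex function, which gives Part~1. With $u=v-w$,
\[
\nabla_v\phi(v;w)=\frac1n\sum_{j}\big[\nabla f(w,z_j)+\nabla^2f(w,z_j)u\big]+\frac{\liph}{2}\norm{u}u .
\]
Each bracket has norm at most $G$, and the last term is independent of the data and has norm at most $\liph D^2/2$. This gives Part~2. Finally, the second-order Taylor remainder of $\ell$ is $\int_0^1(1-\tau)\inner{(\nabla^2\ell(w+\tau u)-\nabla^2\ell(w))u}{u}\,d\tau$. Its absolute value is at most $\frac{\liph}{6}\norm{u}^3$, which gives Part~3.
\end{proof}

Next we analyze a single call to the solver.

\begin{lemma}
\label{lem:solver}
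Fix $w\in\W$ and $\beta\in(0,1)$. Algorithm~\ref{alg:solver}, run on $\phi=\phi(\cdot\,;w)$ from $\theta_1=w$, is $\tilde\rho$-zCDP. Its output lies in $\W$, and with probability at least $1-\beta$,
\[
\phi(\bar\theta)-\min_{\W}\phi\le\frac{16\,G^2\big(d+\log(1/\beta)\big)}{\mu\tilde\rho n^2}.
\]
\end{lemma}
\begin{proof}
The algorithm sees the data only through $N$ noisy gradients. By Lemmas~\ref{lem:zcdp} and~\ref{lem:model}, each has zCDP parameter $(G/n)^2/(2\sigma^2)=\tilde\rho/N$, so their composition is $\tilde\rho$-zCDP. The output is a convex combination of points of $\W$.

Let $\theta^\star$ minimize $\phi$ over $\W$, and write $x_i=\theta_i-\theta^\star$, $r_i=\phi(\theta_i)-\phi(\theta^\star)$, and $g_i=\nabla\phi(\theta_i)$. Strong convexity and \eqref{eq:growth} give
\[
2\inner{g_i}{x_i}\ge2r_i+\mu\norm{x_i}^2\ge r_i+\frac{3\mu}{2}\norm{x_i}^2 .
\]
The choice of $N$ ensures $\norm{g_i}^2\le K^2\le\sigma^2d$, so $\norm{g_i+\sigma\xi_i}^2\le2\sigma^2(d+\norm{\xi_i}^2)$. Now expand $\norm{x_{i+1}}^2\le\norm{x_i-\eta_i(g_i+\sigma\xi_i)}^2$, multiply by $i/\eta_i=\frac\mu2i(i+1)$, and insert these two bounds and $i\eta_i\le2/\mu$. The result is
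\[
i\,r_i+\frac\mu2\,i(i+1)\norm{x_{i+1}}^2-\frac\mu2\,(i-1)i\norm{x_i}^2
\le Y_i\triangleq\frac{4\sigma^2}{\mu}\big(d+\norm{\xi_i}^2\big)-2i\sigma\inner{x_i}{\xi_i}-\frac{\mu i}{2}\norm{x_i}^2 .
\]
The distance terms on the left telescope, so $\sum_{i=1}^Ni\,r_i\le\sum_{i=1}^NY_i$.

Set $\gamma=\mu/(16N\sigma^2)$, $a=1/(4N)$, and $b_i=-2\gamma i\sigma x_i$. Since $i\le N$, we have $\norm{b_i}^2=\frac{\gamma\mu i^2}{4N}\norm{x_i}^2\le\frac{\gamma\mu i}{2}\norm{x_i}^2$, and therefore
\[
\gamma Y_i\le ad+a\norm{\xi_i}^2+\inner{b_i}{\xi_i}-\norm{b_i}^2 .
\]
The vector $b_i$ is determined by $\xi_1,\dots,\xi_{i-1}$. Thus \eqref{eq:gauss} gives $\E[e^{\gamma Y_i}\mid\xi_1,\dots,\xi_{i-1}]\le e^{3ad}\le e^{d/N}$. Integrating out $\xi_N,\dots,\xi_1$ in turn yields $\E\exp(\gamma\sum_iY_i)\le e^d$. By Markov's inequality, $\gamma\sum_iY_i\le d+\log(1/\beta)$ with probability at least $1-\beta$. On this event, convexity gives
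\[
\phi(\bar\theta)-\phi(\theta^\star)\le\frac{2}{N(N+1)}\sum_{i=1}^Ni\,r_i
\le\frac{32\sigma^2}{\mu N}\big(d+\log(1/\beta)\big),
\]
and it remains to substitute $\sigma^2/N=G^2/(2\tilde\rho n^2)$.
\end{proof}

We now turn to Algorithm~\ref{alg:outer}. It composes $T$ calls that are each $\rho/T$-zCDP, so it is $\rho$-zCDP. Apply Lemma~\ref{lem:solver} to each call, conditionally on $w_t$ and with failure probability $\beta/T$. By a union bound, with probability at least $1-\beta$,
\[
\phi(w_{t+1};w_t)\le\min_{v\in\W}\phi(v;w_t)+\Delta\qquad\text{for all }0\le t<T .
\]
The rest of the proof takes place on this event and is deterministic.

Let $\delta_t=\ell(w_t)-\ell(w^\star)$. For $\alpha\in[0,1]$, put $v=(1-\alpha)w_t+\alpha w^\star\in\W$. Part~3 of Lemma~\ref{lem:model} gives
\[
\ell(w_{t+1})\le\phi(w_{t+1};w_t)\le\phi(v;w_t)+\Delta\le\ell(v)+\frac{\liph}{3}\alpha^3\norm{w_t-w^\star}^3+\Delta .
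\]
By the convexity of $\ell$ and \eqref{eq:growth},
\begin{equation}
\label{eq:step}
\delta_{t+1}\le(1-\alpha)\delta_t+\frac{\liph}{3}\alpha^3\Big(\frac{2\delta_t}{\mu}\Big)^{3/2}+\Delta .
\end{equation}
Measure the loss in units of $\lambda=\mu^3/(16\liph^2)$, and write $q_t=\delta_t/\lambda$ and $\nu=\Delta/\lambda$. Then $T_1=\lceil8q_0^{1/4}\rceil$, and the hypothesis on $\Delta$ says that $\nu\le\frac14$. Since $2^{3/2}/12\le\frac14$, inequality \eqref{eq:step} implies
\begin{equation}
\label{eq:rec}
q_{t+1}\le(1-\alpha)q_t+\tfrac14\alpha^3q_t^{3/2}+\nu\qquad\text{for every }\alpha\in[0,1].
\end{equation}

\paragraph{Phase I.} Suppose that $q_t\le s^4$ with $s\ge1$. Taking $\alpha=1/s$ in \eqref{eq:rec},
\[
q_{t+1}\le s^4-s^3+\tfrac14s^3+\tfrac14\le s^4-\tfrac12s^3\le\big(s-\tfrac18\big)^4,
\]
where the last step holds because $x\mapsto x^4$ lies above its tangent at $s$. By induction, $q_t^{1/4}\le\max\{1,\,q_0^{1/4}-t/8\}$ for all $t\le T$. In particular, $q_{T_1}\le1$.

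\paragraph{Phase II.} Taking $\alpha=1$ in \eqref{eq:rec} gives $q_{t+1}\le\max\{2\nu,\frac12q_t^{3/2}\}$. We claim that
\[
q_{T_1+j}\le2\max\big\{\nu,\ q_{T_1}2^{-(3/2)^j}\big\}\qquad(0\le j\le T-T_1).
\]
This is clear for $j=0$. The induction step holds because the increasing map $q\mapsto\frac12q^{3/2}$ sends $2\nu\le1$ to at most $2\nu$, and sends $2q_{T_1}2^{-c}$ to $\sqrt2\,q_{T_1}^{3/2}2^{-3c/2}\le2q_{T_1}2^{-3c/2}$. Now take $j=T-T_1$, multiply by $\lambda$, and use $\delta_{T_1}\le\lipf D$. This proves \eqref{eq:explicit}.

\medskip
Finally we deduce \eqref{eq:asymptotic}. Let $m=n\sqrt\rho/\sqrt{d\log(1/\beta)}$. Since $\delta_0\le\lipf D$, we have $T_1\le\lceil16\kappa\rceil$. For large $n$, the stated choice of $T$ and the choice in Remark~\ref{rem:conventions} therefore both satisfy
\[
T_1+\log_{3/2}\log_2(m^2)\le T=O(\kappa+\log\log m).
\]
The upper bound shows that $\Delta\to0$ as $n\to\infty$, so the condition on $\Delta$ holds for large $n$. It also shows that $\Delta=\tilde O\big(\kappa\,dG^2\log(1/\beta)/(\mu\rho n^2)\big)$. The lower bound, together with $\mu\lipf D\le\lipf\lipg D\le G^2$, shows that the second entry of the maximum in \eqref{eq:explicit} is at most
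\[
\frac{\lipf D}{m^2}\le\frac{dG^2\log(1/\beta)}{\mu\rho n^2}.
\]
Both entries are thus bounded as in \eqref{eq:asymptotic}. \qed

\end{document}
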